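# The Width of an Affordance Set Determines Its Planning Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that models only the options its situation affords should need less data to plan. Existing guarantees measure this saving by counting state-option pairs. We replace the count by the *width* $W$ of the affordance set: its expected optimal value when each affordable pair carries an independent exponential reward. With $n$ trajectories per pair and values bounded by $B$, certainty-equivalence planning has estimation error at most $17B\sqrt{(W+R\log(1/\delta))/n}$ with probability $1-\delta$. Here $R$ is the largest discounted number of visits to a single pair. We prove a matching lower bound, including the error due to intents, at every sample size and separately for every transition structure in which each option has a duplicate. The result strengthens the planning-loss theorem of Khetarpal et al. (2021). For primitive actions it implies the worst-case optimal rate of Zurek and Chen (2026), and on structured problems it lowers their sample size by up to a factor of the horizon.

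## 1 Introduction

An agent in a large environment cannot learn the consequences of every behaviour in every state. Options (Sutton et al., 1999) let it make fewer decisions, and affordances (Khetarpal et al., 2020) let it consider fewer choices at each decision. Khetarpal et al. (2021) combined the two in partial option models and bounded the loss of planning with such a model when it is estimated from data.

Their bound is a union bound over affordable pairs and candidate policies. For primitive actions, a long line of work has removed the dependence on policies and sharpened the dependence on the horizon. Zurek and Chen (2026) recently settled the worst case up to a constant. Their bound still charges every decision for the largest error anywhere in the model. It therefore cannot distinguish two affordance sets of the same size and horizon.

Such sets can differ greatly in difficulty. An estimation error is costly when the planner can steer towards it and incur it repeatedly. This paper identifies a quantity that measures this ability, and shows that it determines the planning loss.

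**Key Contributions.** We define the width of an affordance set and bound it by simple structural parameters (Sec. 3). We bound the planning loss by the width, with no lower-order terms and no restriction on the sample size (Theorem 1). We show that no algorithm improves on this bound by more than a universal constant, on any structure with duplicated options (Theorem 2). We then derive improved sample sizes in several standard settings (Sec. 4.3).

## 2 Background

**Option Models.** Let $\mathcal S$ and $\mathcal O$ be finite sets of states and options, and let $\gamma\in(0,1)$. An affordance set $\mathcal{AF}\subseteq\mathcal S\times\mathcal O$ has $N$ pairs, with between $1$ and $b$ options at each state. We write $x=(s,o)$ for a pair and $s_x$ for its state.

A trajectory $\tau$ started from $x$ is summarized by its discounted return $G$, its discount $\Gamma=\gamma^{|\tau|}\le\gamma$ and its final state $S'$. Rewards may be random, and $\Gamma=0$ if the episode ends. Let $P_x$ be the law of $(G,\Gamma,S')$. The option model is
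$$r(x)=E_x[G],\qquad p(s'|x)=E_x[\Gamma\,\mathbf 1\{S'=s'\}].$$
We abbreviate $p_xf=\sum_{s'}p(s'|x)f(s')$.

**Policies and Occupancies.** Policies are stationary, possibly randomized, and use affordable options. Let $p_\pi$ be the state-to-state matrix of a policy $\pi$. Its occupancy from $s$ is
$$d^\pi_s(s',o)=(I-p_\pi)^{-1}(s,s')\,\pi(o|s').$$
Then $V^\pi(s)=\langle d^\pi_s,r\rangle$, and every $f:\mathcal S\to\mathbb R$ satisfies
$$\sum_x d^\pi_s(x)\,[f(s_x)-p_xf]=f(s).\tag{1}$$
Let $V^*=\max_\pi V^\pi$. For a nonempty set $\mathcal S_0$ of start states, the planning loss is
$$\mathcal L(\pi)=\max_{s\in\mathcal S_0}\,[V^*(s)-V^\pi(s)].$$
Taking $\mathcal S_0=\mathcal S$ gives the usual sup-norm loss. To compare with unaffordable policies, add the fixed gap between the unrestricted optimum and $V^*$. This gap vanishes when some optimal policy is affordable.

**Intents.** The intent at $x$ is a second trajectory law $P^I_x$, with $\sup_E|P^I_x(E)-P_x(E)|\le\zeta_x$. The agent receives $n$ samples from each $P^I_x$, all independent. When $\zeta=0$, this is the usual generative model.

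**Assumption 1.** *We have $V^*\le B$, and $0\le G\le B$ almost surely under every $P_x$ and $P_x^I$.*

**Certainty Equivalence.** For $Q\in\mathbb R^{\mathcal{AF}}$, let $v_Q(s)$ be $\max_oQ(s,o)$ clipped to $[0,B]$. The planner computes the fixed point $\hat Q$ of the $\gamma$-contraction
$$F_x(Q)=\frac1n\sum_{i=1}^n\big[G_{x,i}+\Gamma_{x,i}\,v_Q(S'_{x,i})\big],\tag{2}$$
and returns any policy $\hat\pi$ that is greedy for $\hat Q$.

Clipping has no effect when the values of the estimated model are at most $B$. In that case $\hat\pi$ is simply an optimal policy of that model. This always holds for rewards in $[0,R_{\max}]$ and $B=R_{\max}/(1-\gamma)$.

**Known Bounds.** Let $\gamma_{\mathcal O}$ and $\gamma_I$ be the largest expected discounts under the options and the intents. Put $H=1/(1-\gamma_{\mathcal O})$, $V_{\max}=H\max_xr(x)$ and $\bar\zeta=\max_x\zeta_x$. Theorem 2 of Khetarpal et al. (2021) bounds the sup-norm loss, with probability $1-\delta$, by
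$$\frac{5\bar\zeta\|G\|_\infty}{1-\gamma_I}+\frac{2V_{\max}}{1-\gamma_I}\left(\frac{2\gamma|\mathcal S|\bar\zeta}{1-\gamma}+\sqrt{\frac1{2n}\log\frac{2N|\Pi|}\delta}\right),\tag{3}$$
where $\Pi$ is a class of candidate policies. Their proof takes sampled backups and estimated values to lie in $[0,V_{\max}]$, which corresponds to $B=V_{\max}$.

For primitive actions with known rewards in $[0,1]$ and $\zeta=0$, Theorem 1 of Zurek and Chen (2026) gives
$$37\sqrt{H^3\log(16N/\delta)/n}.\tag{4}$$

## 3 The Width of an Affordance Set

**Definition 1** (Best Attainable Value). *For a vector $y\ge0$ indexed by $\mathcal{AF}$, let*
$$\Phi(y)=\max_{s\in\mathcal S_0,\ \pi}\langle d_s^\pi,y\rangle.$$

This is the optimal value for reward $y$ at the best start state, and a deterministic policy attains it. The functional $\Phi$ is subadditive, positively homogeneous, and nondecreasing in both $y$ and $p$.

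**Definition 2** (Width, Decision Count, Recurrence). *Let $L=(L_x)$ have independent exponential entries of mean one. Set*
$$W=E\,\Phi(L),\qquad K=\Phi(\mathbf 1),\qquad R=\max_{s\in\mathcal S,\ \pi,\ x}d^\pi_s(x).$$

A fixed policy collects at most $K$ from $L$ on average. The excess $W-K\ge0$ is the gain from choosing the start and the policy after seeing the noise. Both $K$ and $R$ are at most $H$. When $\mathcal S_0=\mathcal S$, we have $1\le R\le K\le W$. None of these quantities depends on the task's rewards.

**Proposition 1** (Bounds on the Width).

(a) $W\le K(1+\log N)$.

(b) $W\le2R\,\big(K\log(2b)+\log|\mathcal S_0|\big)$.

(c) *If $\kappa\ge1$ and $\sum_{s'}\max_xp(s'|x)\le\kappa$, then* $W\le1+\log N+K\big(1+\log(\kappa b)\big)$.

The proof is in Appendix A.2.

## 4 Theoretical Analysis

We bound the planning loss from above (Sec. 4.1) and from below (Sec. 4.2), and then work out special cases (Sec. 4.3).

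### 4.1 Planning Loss Bound

**Theorem 1** (Width-Based Planning-Loss Bound). *Under Assumption 1, for every $n\ge1$, the loss $\mathcal L(\hat\pi)$ is stochastically dominated by*
$$8B\,\Phi(\zeta)+10B\sqrt{\frac{\Phi(L)+K\log2}{n}}.$$
*In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal L(\hat\pi)\le8B\,\Phi(\zeta)+17B\sqrt{\frac{W+R\log(1/\delta)}n}.\tag{5}$$

The proof is in Appendix A.3. By Proposition 1(a), the second term of (5) never exceeds $17B\sqrt{H\log(eN/\delta)/n}$. With $B=H$, this recovers (4) for exact planning, with a smaller constant. The first term is at most $8BH\bar\zeta$, and it weights each intent error by how often a policy can incur it.

| | Intent error | Estimation error | Matching lower bound |
|---|---|---|---|
| Khetarpal et al. (2021) | $BH\bar\zeta\big(1+\frac{\gamma\lvert\mathcal S\rvert}{1-\gamma}\big)$ | $BH\sqrt{\log(N\lvert\Pi\rvert/\delta)/n}$ | none |
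| Zurek and Chen (2026), primitive actions | not treated | $B\sqrt{H\log(N/\delta)/n}$ | worst structure |
| Theorems 1 and 2 | $B\,\Phi(\zeta)$ | $B\sqrt{(W+R\log(1/\delta))/n}$ | every twinned structure |

**Table 1: Planning loss up to constants.** The first row takes $\gamma_I=\gamma_{\mathcal O}$.

### 4.2 Lower Bound

Fix an affordance set, a vector $\zeta\ge0$, and a nonnegative matrix $p$ with row sums at most $\gamma$. We call $(p,\zeta)$ a *structure*.

**Definition 3** (Models of a Structure). *The class $\mathfrak M(p,\zeta)$ consists of all option and intent laws that satisfy Assumption 1, have intent errors at most $\zeta$, and have a true transition model $p'\le p$ entrywise.*

Thus $p$ describes where options can lead, while the rewards and the chance of ending the episode early are unknown. By monotonicity, (5) holds throughout $\mathfrak M(p,\zeta)$ with $\Phi$, $W$ and $R$ computed from $p$.

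A converse needs some condition ensuring that there are choices to make, since with one option per state the loss is zero.

**Definition 4** (Twinned Structure). *A structure is twinned if the affordable pairs at each state split into couples, whose two members (twins) have the same row of $p$ and the same $\zeta_x$.*

Twins may differ in reward. Any structure becomes twinned when each option is duplicated. Duplication leaves $K$, $R$ and $\Phi(\zeta)$ unchanged, and at most doubles $W$.

**Theorem 2** (Structure-Wise Lower Bound). *There is a universal constant $c>0$ with the following property. Let $(p,\zeta)$ be any twinned structure, and let $\mathcal S_0=\mathcal S$, $n\ge1$ and $0<\delta\le10^{-5}$. For every possibly randomized algorithm mapping the data to a policy $\hat\pi$, there is a model in $\mathfrak M(p,\zeta)$ on which, with probability greater than $\delta$,*
$$\mathcal L(\hat\pi)\ge cB\min\left\{1,\ \Phi(\zeta)+\sqrt{\frac{W+R\log(1/\delta)}n}\right\}.\tag{6}$$

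The proof is in Appendix A.4. The algorithm may know $p$ and $\zeta$. Since the loss never exceeds $B$, the right side of (6) is the minimax loss over $\mathfrak M(p,\zeta)$ up to universal constants. Certainty equivalence attains it without knowing the structure.

### 4.3 Special Cases

We list values of $n$ that make the estimation term at most $\varepsilon\le B$. For primitive actions, $S$ and $A$ denote the numbers of states and actions, and rewards lie in $[0,1]$.

**Few subgoals.** Suppose that all options terminate in a common set of $\kappa$ states. For the sup-norm loss, Proposition 1(c) gives
$$n=O\big(B^2\varepsilon^{-2}\,[\log N+K\log(2\kappa b/\delta)]\big).$$
The logarithm of the size of the affordance set is no longer multiplied by the horizon.

**Diffuse dynamics.** Consider a discounted MDP whose transition probabilities are at most $\kappa/S$, with $S\ge\kappa H$. Then $R\le1+H\kappa/S\le2$. For the sup-norm loss, Proposition 1(c) gives
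$$n=O\big(H^2\varepsilon^{-2}\,[H\log(2\kappa A)+\log(S/\delta)]\big).$$
Bound (4) requires order $H^3\varepsilon^{-2}\log(SA/\delta)$. For bounded $\kappa$ and $A$, the saving is a factor of order $\min\{H,\log(S/\delta)\}$.

**One start state.** For arbitrary dynamics and $|\mathcal S_0|=1$, Proposition 1(b) gives
$$n=O\big(B^2H\varepsilon^{-2}\,[H\log(2b)+\log(1/\delta)]\big),$$
whatever the number of states.

**Finite horizon.** A time-inhomogeneous MDP with horizon $H$ has $R=1$ and $K\le H$. Remark 1 in the Appendix allows $\gamma=1$ here. For all initial states at once, Proposition 1(b) gives
$$n=O\big(H^2\varepsilon^{-2}\,[H\log(2A)+\log(S/\delta)]\big).$$
The corresponding bracket is $H\log(SAH/\delta)$ in Li et al. (2024), and $SH\log A+\log(1/\delta)$ in Kalyanakrishnan et al. (2025).

## 5 Related Work

Jiang et al. (2015) bounded the certainty-equivalence loss by counting policies. Khetarpal et al. (2020, 2021) carried that analysis over to affordances, and Khetarpal et al. (2026) study search with partial models. Brunskill and Li (2014) and Fruit and Lazaric (2017) analyze online learning with options. Our upper bound on the intent error is a simulation-lemma argument in the manner of Kearns and Singh (2002); Lobel and Parr (2024) give a sharp form of that lemma.

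The proof of Theorem 1 builds on three ideas from the generative-model literature. Summing variances along a policy follows Azar et al. (2013). Isolating one row of the model through a one-parameter family of problems is due to Agarwal et al. (2020). Using monotonicity of the scalar Bellman residual along that family is due to Zurek and Chen (2026), the closest earlier work. We apply this monotonicity to the joint law of all residuals, which avoids a union bound.

Pananjady and Wainwright (2021) and Khamaru et al. (2021) give instance-dependent bounds for value estimation, in terms of variances under a fixed reward. Our bounds concern the loss of a policy and are uniform over rewards. Optimal value averaged over random rewards was used by Turner et al. (2021) to define the power of a state. The width is a variant of that quantity.

## 6 Conclusions and Limitations

Three quantities control the loss of planning with a partial option model: the intent error a policy can accumulate, the width, and the recurrence. On every twinned structure they determine the minimax loss up to constants. The statistical benefit of pruning options can therefore be measured by how much it lowers $W$ and $R$.

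**Limitations & Future Work.** The lower bound is proved for twinned structures and the sup-norm loss. It is a worst case over rewards and early termination, and its constants are not optimized. Without twins the upper bound can be loose. Evaluating $W$ requires the transition model or an entrywise upper bound on it. We do not treat adaptive sampling, or options known to share primitive dynamics, where data could be pooled across pairs.

# Appendix

## A Proofs

We use three standard inequalities. The first two are in Boucheron et al. (2013, Theorems 2.10 and 5.6), and the third is in Lattimore and Szepesvári (2020, Theorem 14.2).

- **Bernstein.** Let $\bar Y$ be the average of $n$ i.i.d. variables in $[0,2B]$ with mean $\mu$ and variance $\sigma^2$. Each of $\pm(\bar Y-\mu)$ exceeds $\sigma\sqrt{2t/n}+2Bt/(3n)$ with probability at most $e^{-t}$.
- **Gaussian concentration.** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.
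- **Bretagnolle–Huber.** Any possibly randomized test between equally likely laws $P$ and $P'$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|P')}$.

### A.1 Lemmas and Remarks

**Lemma 1** (Quantile Replacement). *Let $F_x:\mathbb R^{\mathcal{AF}}\to\mathbb R$, for $x\in\mathcal{AF}$, be independent random maps, each $\gamma$-Lipschitz in the sup norm. Let $U_x$ be independent and uniform on $(0,1)$. Define*
$$q_x(u,Q)=\inf\{a:\Pr(F_x(Q)\le a)\ge u\},\qquad\tilde F_x(Q)=q_x(U_x,Q).$$
*Then $\tilde F$ is a $\gamma$-contraction, and the fixed points of $F$ and $\tilde F$ have the same law.*

*Proof.* The inequality $F_x(Q)\le F_x(Q')+\gamma\|Q-Q'\|_\infty$ passes to quantiles, so $\tilde F_x$ is $\gamma$-Lipschitz. For each fixed $Q$, the variables $F_x(Q)$ and $\tilde F_x(Q)$ have the same law.

Take $U$ independent of $F$, and replace the coordinates one at a time. It suffices to show that replacing coordinate $x$ preserves the law of the fixed point. Condition on the maps $f_y$ currently in the other coordinates. These are independent of $F_x$ and $U_x$.

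For $a\in\mathbb R$, let $Q^a$ be the unique solution of
$$Q^a(x)=a,\qquad Q^a(y)=f_y(Q^a)\quad(y\ne x).$$
We have $\|Q^a-Q^{a'}\|_\infty\le\max\{|a-a'|,\ \gamma\|Q^a-Q^{a'}\|_\infty\}$, so $a\mapsto Q^a$ is $1$-Lipschitz.

Place any $\gamma$-Lipschitz map $f$ in coordinate $x$. The function $a\mapsto a-f(Q^a)$ is continuous and increases at rate at least $1-\gamma$. It has a unique zero $a_f$, and the fixed point of the whole system is $Q^{a_f}$. Moreover,
$$a_f\le a\iff f(Q^a)\le a.$$
Under our conditioning $Q^a$ is deterministic. The event on the right therefore has the same probability for $f=F_x$ and for $f=\tilde F_x$. Hence $a_f$, and with it $Q^{a_f}$, has the same law in both cases. ∎

**Remark 1.** Suppose the pairs are arranged in finitely many layers, and $F_x$ depends only on later layers. Then Lemma 1 also holds for $\gamma=1$: fixed points are found by backward induction, and $f(Q^a)$ does not depend on $a$. Occupancies are finite, so the proofs of Proposition 1 and Theorem 1 apply unchanged.

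**Lemma 2** (Concentration of the Width). *For $t\ge0$,*
$$\Pr\big(\Phi(L)>2W+2Rt\big)\le e^{-t}.$$
*If $\mathcal S_0=\mathcal S$, then $E\,\Phi(L)^2\le20W^2$.*

*Proof.* Write $L_x=(X_x^2+X_x'^2)/2$ with independent standard Gaussians. Then
$$\sqrt{\Phi(L)}=\max_{s,\pi}\Big(\sum_xd^\pi_s(x)\,(X_x^2+X_x'^2)/2\Big)^{1/2}$$
is a $\sqrt{R/2}$-Lipschitz function of $(X,X')$, with mean at most $\sqrt W$. It is therefore at most $\sqrt W+\sqrt{Rt}$ with probability at least $1-e^{-t}$. Squaring gives the first claim.

Integrating the tail gives $E\,\Phi(L)^2\le4(W^2+2WR+2R^2)$. When $\mathcal S_0=\mathcal S$ we have $R\le W$, which gives the second claim. ∎

### A.2 Proof of Proposition 1

**(a)** We have $\Phi(L)\le K\max_xL_x$ and $E\max_xL_x=\sum_{j\le N}1/j\le1+\log N$.

**(b)** View $p$ as a Markov kernel whose missing mass stops the process. Let $\omega$ be the resulting finite sequence of pairs, and let $T$ be its length. For $s\in\mathcal S_0$, we have $E^\pi_sT\le K$. For deterministic $\pi$, the Markov property at the first visit to $x$ gives
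$$d^\pi_s(x)\le R\,\Pr{}^\pi_s(x\in\omega).$$

Put $J(\omega)=\sum_{x\in\omega}(L_x/2-\log2)$, counting each distinct pair once. Then
$$\langle d^\pi_s,L\rangle\le2R\,\big(E^\pi_sJ+K\log2\big).$$
Let $\nu$ be the law of $\omega$ under a uniform start in $\mathcal S_0$ and uniformly chosen affordable options. Then $\Pr^\pi_s(\omega)\le|\mathcal S_0|\,b^T\nu(\omega)$, so Jensen's inequality gives
$$E^\pi_s[J-T\log b]\le\log E^\pi_s[b^{-T}e^J]\le\log|\mathcal S_0|+\log E_\nu e^J.$$
Maximizing over $s$ and $\pi$,
$$\Phi(L)\le2R\,\big(K\log(2b)+\log|\mathcal S_0|+\log E_\nu e^J\big).$$
Since $Ee^{L_x/2}=2$, the mean of $e^{J(\omega)}$ over $L$ is $1$ for every $\omega$. By Jensen's inequality again, the last logarithm has mean at most $0$.

**(c)** Let $\bar p(s')=\max_xp(s'|x)$. For $s\in\mathcal S_0$,
$$d^\pi_s(s',o)\le\mathbf 1\{s'=s\}\,\pi(o|s)+K\bar p(s').$$
With $a=\log(\kappa b)\ge0$, it follows that
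$$\Phi(L)\le Ka+\max_xL_x+K\sum_x\bar p(s_x)(L_x-a)_+.$$
The last term has mean at most $K\kappa be^{-a}=K$. ∎

### A.3 Proofs - Planning Loss Analysis

For fixed $Q$, let $\mu_x(Q)$ and $\sigma_x^2(Q)$ be the mean and variance of $G+\Gamma v_Q(S')$ under $P^I_x$. Set
$$\beta_x(Q,t)=\sigma_x(Q)\sqrt{2t/n}+\frac{2Bt}{3n}.$$
The next lemma is deterministic.

**Lemma 3** (From Residuals to Loss). *Let the vectors $Q\ge0$ and $t\ge0$ satisfy $|Q(x)-\mu_x(Q)|\le\beta_x(Q,t_x)$ for all $x$. Then every policy greedy for $Q$ has loss at most $8B\,\Phi(\zeta)+10B\sqrt{\Phi(t)/n}$.*

*Proof.* Put $u=\Phi(t)/n$ and $Z=\Phi(\zeta)$. The loss is at most $B$, so we may assume $\sqrt u\le1/10$.

Let $v=v_Q$ and $Y=G+\Gamma v(S')\in[0,2B]$. Under the true law $P_x$, the variable $Y$ has mean $\bar Q(x)=r(x)+p_xv$. Call its variance $\Sigma(x)$, and let $\xi=Q-\bar Q$. The total variation bound gives
$$|\mu_x-\bar Q(x)|\le2B\zeta_x,\qquad\sigma_x^2\le E^I_x(Y-\bar Q(x))^2\le\Sigma(x)+4B^2\zeta_x.\tag{7}$$

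Fix any policy $\pi$ and any $s\in\mathcal S_0$. Write $d=d^\pi_s$ and $D=\langle d,|\xi|\rangle$. By (1),
$$\sum_xd(x)\,[v(s_x)-\bar Q(x)]=v(s)-V^\pi(s).\tag{8}$$

*Bounding the variance.* If $v(s_x)=B$, then $\bar Q(x)-v(s_x)\le r(x)$. Otherwise $v(s_x)\ge Q(x)$, so $\bar Q(x)-v(s_x)\le|\xi(x)|$. Hence
$$\sum_xd(x)\,(\bar Q(x)-v(s_x))_+\le V^\pi(s)+D.$$
Adding (8) gives
$$\sum_xd(x)\,(v(s_x)-\bar Q(x))_+\le v(s)+D.$$
Next, $E_xY^2\le3Br(x)+p_x(v^2)$. Applying (1) to $v^2$,
$$\begin{aligned}\langle d,\Sigma\rangle&\le3BV^\pi(s)-v(s)^2+\sum_xd(x)\,[v(s_x)^2-\bar Q(x)^2]\\&\le3B^2-v(s)^2+2B\,(v(s)+D)\\&\le4B^2+2BD.\end{aligned}$$

*Bounding $D$.* The hypothesis, (7) and the Cauchy–Schwarz inequality give
$$D\le\sqrt{2u\,(4B^2+2BD+4B^2Z)}+\tfrac23Bu+2BZ.$$
Split the square root into three terms, and use $2\sqrt{uBD}\le D/4+4Bu$ and $2\sqrt{2uZ}\le2u+Z$. This yields
$$\tfrac34D\le B\big(2\sqrt{2u}+\tfrac{20}3u+3Z\big).$$
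Since $\sqrt u\le1/10$, we conclude that
$$\Phi(|\xi|)\le B\,(5\sqrt u+4Z).\tag{9}$$

*Bounding the loss.* If $\pi$ is greedy, then $v(s_x)\le Q(x)$ on the pairs it uses. So (8) gives $v(s)-V^\pi(s)\le\Phi(|\xi|)$.

Now let $\pi^*$ be a deterministic optimal policy, let $f=(V^*-v)_+$, and let $x$ be a pair used by $\pi^*$. If $v(s_x)=B$, then $f(s_x)=0$. Otherwise
$$V^*(s_x)-v(s_x)\le r(x)+p_xV^*-Q(x)=p_x(V^*-v)-\xi(x).$$
In both cases $f(s_x)-p_xf\le|\xi(x)|$. So (1) gives $V^*(s)-v(s)\le\Phi(|\xi|)$.

The loss of a greedy policy is therefore at most $2\Phi(|\xi|)$, and (9) completes the proof. ∎

**Proof of Theorem 1.** The maps (2) are independent and $\gamma$-Lipschitz. Let $\tilde Q$ be the fixed point of their quantile versions from Lemma 1. These take values in $[0,2B]$, so $\tilde Q\ge0$.

Put $t_x=-\log\min\{U_x,1-U_x\}$. Then $t_x=L_x+\log2$, where the $L_x$ are independent exponentials of mean one.

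Fix $Q$ and $u\in(0,1)$, and let $t=-\log\min\{u,1-u\}$. Bernstein's inequality gives
$$\Pr\big(F_x(Q)\le\mu_x(Q)+\beta_x(Q,t)\big)\ge u.$$
For every $t'>t$, it also gives
$$\Pr\big(F_x(Q)<\mu_x(Q)-\beta_x(Q,t')\big)<u.$$
Letting $t'\downarrow t$, we obtain $|q_x(u,Q)-\mu_x(Q)|\le\beta_x(Q,t)$.

This is a deterministic inequality valid for all $(u,Q)$, so we may evaluate it at $(U_x,\tilde Q)$:
$$|\tilde Q(x)-\mu_x(\tilde Q)|\le\beta_x(\tilde Q,t_x)\qquad\text{for all }x.$$

Let $\ell(Q)$ be the largest loss of a policy greedy for $Q$. Lemma 3 gives
$$\ell(\tilde Q)\le8B\,\Phi(\zeta)+10B\sqrt{(\Phi(L)+K\log2)/n}.$$
We have $\mathcal L(\hat\pi)\le\ell(\hat Q)$, and by Lemma 1, $\ell(\hat Q)$ has the same law as $\ell(\tilde Q)$. This proves the stochastic domination.

Finally, Lemma 2 and $K\le W$ give $\Phi(L)+K\log2\le2.7\,(W+R\log(1/\delta))$ with probability at least $1-\delta$. Since $10\sqrt{2.7}<17$, (5) follows. ∎

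### A.4 Proofs - Lower Bound Analysis

By scaling, take $B=1$. Throughout, $\mathcal S_0=\mathcal S$, so $\Phi(y)\ge\max_xy_x$. A vector indexed by couples is identified with a vector that is equal on twins. Products of vectors are entrywise.

We will repeatedly use the fact that a variable in $[0,1]$ with mean at least $2\epsilon$ is at least $\epsilon$ with probability at least $\epsilon$.

#### A.4.1 The Hard Models

Let $z\in[0,1]^{\mathcal{AF}}$ be equal on twins, and let $\theta\in[0,1/4]^{\mathcal{AF}}$. In the model $M(z,\theta)$, every option lasts one step. From $x$:

- With probability $z_x$, the episode ends and $G\sim\mathrm{Bernoulli}(1/2+\theta_x)$.
- With probability $(1-z_x)\,p(s'|x)/\gamma$, we have $S'=s'$, $\Gamma=\gamma$ and $G=(1-\gamma)/2$.
- Otherwise the episode ends and $G=1/2$.

The transition model is $p'_x=(1-z_x)p_x\le p_x$, and the reward is $r(x)=\frac12(1-p'_x\mathbf 1)+z_x\theta_x$. Let $d^{\pi,z}_s$ and $\Phi_z\le\Phi$ denote the occupancies and the functional for $p'$. Applying (1) for $p'$ to a constant function gives
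$$V^\pi(s)=\tfrac12+\langle d^{\pi,z}_s,z\theta\rangle,\qquad\langle d^{\pi,z}_s,z\rangle\le1.\tag{10}$$
Hence Assumption 1 holds. Unless stated otherwise, the intents equal the true laws.

For $y\ge0$, the function $f(s)=\langle d^{\pi,z}_s,y\rangle$ lies in $[0,\Phi(y)]$. It satisfies the Bellman equation of $\pi$ with reward $y$ and transition model $p'$. Substituting that equation into (1) for $p$ gives
$$\langle d^{\pi,z}_s,y\rangle=\sum_xd^\pi_s(x)\,[y_x-z_x\,p_xf]\ge\langle d^\pi_s,y\rangle-\langle d^\pi_s,z\rangle\,\Phi(y).\tag{11}$$

In the next two lemmas the model is drawn from a prior. A lower bound on the average probability of an event then holds for at least one model.

#### A.4.2 Intent Error, Decision Count and Recurrence

**Lemma 4.** *For every algorithm, each of the following holds with probability greater than $\delta$ on some model in $\mathfrak M(p,\zeta)$:*

(i) $\mathcal L(\hat\pi)\ge\frac1{192}\min\{1,\Phi(\zeta)\}$;

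(ii) $\mathcal L(\hat\pi)\ge\frac1{192}\min\{1,\sqrt{K/n}\}$;

(iii) $\mathcal L(\hat\pi)\ge\frac1{32}\min\{1,\sqrt{R\log(1/\delta)/n}\}$.

*Proof.* Let $y\ge0$ be nonzero and equal on twins, and let $0<\eta\le1/4$. Let $(s,\pi)$ attain $\Phi(y)$, with $\pi$ deterministic. Call a couple *active* if $\pi$ uses one of its members.

On inactive couples, set $z=1$ and $\theta=0$. On active couples, set $z=y/(2\Phi(y))\le1/2$. In each active couple, an independent fair coin selects a *good* twin with $\theta=\eta$, and the other twin has $\theta=0$.

Put
$$w(s')=d^{\pi,z}_s(s',\pi(s'))\;z(s',\pi(s')).$$
Applying (11) to $y/(2\Phi(y))$ gives $\sum_{s'}w(s')\ge1/2-1/4=1/4$.

The policy that always takes the good twin has value $1/2+\eta\sum_{s'}w(s')$ at $s$. In this model, the state transition matrix of any policy is entrywise at most that of $\pi$. Let $e(s')$ be the probability that $\hat\pi$ does not take the good twin at $s'$. Then (10) gives
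$$\mathcal L(\hat\pi)\ge\eta\sum_{s'}w(s')e(s')\ge\frac\eta4\,\bar e,$$
where $\bar e\in[0,1]$ is the $w$-weighted average of $e$.

The data laws under the two values of one coin have divergence
$$nz\eta\log\frac{1+2\eta}{1-2\eta}\le8nz\eta^2.\tag{12}$$

(i) The claim is trivial if $\zeta=0$. Otherwise take $y=\zeta$ and $\eta=\frac14\min\{1,\Phi(\zeta)\}$, and let the intents be the laws of $M(z,0)$. The intent error is $z_x\theta_x\le\zeta_x$. The data are independent of the coins, so $E\bar e\ge1/2$.

(ii) Take $y=\mathbf 1$ and $\eta=\frac14\min\{1,\sqrt{K/n}\}$. Then (12) is at most $1/4$, and Bretagnolle–Huber gives $E\bar e\ge\frac14e^{-1/4}>1/6$.

In both cases $\bar e\ge1/12$ with probability at least $1/12>\delta$.

(iii) Let $y$ be the indicator of a couple containing a pair that attains $R$. Then $z\le1/(2R)$ on this couple, and only its state has positive weight $w$. Take $\eta=\frac14\min\{1,\sqrt{R\log(1/\delta)/n}\}$, so that (12) is at most $\frac14\log(1/\delta)$.

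Consider the test that selects the first twin exactly when $\hat\pi$ gives it probability above $1/2$. Whenever this test errs, $\bar e\ge1/2$. It errs with probability at least $\delta^{1/4}/4>\delta$. ∎

#### A.4.3 Width

Let $L^\circ$ have one independent exponential entry of mean one per couple, and put $W_0=E\,\Phi(L^\circ)$. This is the width after deleting one twin from each couple, so Lemma 2 gives $E\,\Phi(L^\circ)^2\le20W_0^2$. Bounding both entries of $L$ in a couple by their sum gives $W\le2W_0$.

**Lemma 5.** *Suppose $W_0\ge100K$. Set $\Theta=140W_0$, $k=202$ and $\eta=\frac1{4k}\min\{1,\sqrt{\Theta/n}\}$. For every algorithm, there is a model in $\mathfrak M(p,\zeta)$ on which $\mathcal L(\hat\pi)\ge\eta/14000$ with probability at least $1/14000$.*

*Proof.* We plant advantages with exponential tails. A policy that knew their locations could collect an amount proportional to $W_0$, but the data reveal too little about them.

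For each couple independently, draw a level $h$ with $\Pr(h=j)=2^{-j}$ for $j\ge1$. Given the levels, draw $g_x\sim\mathrm{Bernoulli}(2^{-h_x})$ independently for all pairs. Use the model $M(z,\theta)$ with
$$z=\min\{1,h/\Theta\},\qquad\theta=\eta g.$$
For a couple $\{x,x'\}$, let $\bar g=g_xg_{x'}$ and $m=h\bar g$. Let $\rho_x=\Pr(g_x=1\mid h,\text{data})$.

*Step 1: The available gain is large.* The entries of $m$ are independent across couples, with $\Pr(m=j)=8^{-j}$ for $j\ge1$. Thus $8^{-j}\le\Pr(m\ge j)\le e^{-j}$. Stochastically, $m\le L^\circ$ and $L^\circ\le(m+1)\log8$. Therefore
$$\frac{W_0}3\le\frac{W_0}{\log8}-K\le E\,\Phi(m)\le W_0,\qquad E\,\Phi(m)^2\le20W_0^2.$$
On a couple with $m>0$ we have $h=m$, while $E[h\mid m=0]\le2/(6/7)<3$. Hence $E[h\mid m]\le m+3$ entrywise.

Choose an occupancy $d$ attaining $\Phi(m)$, as a function of $m$. We claim that
$$\Theta\,\Phi_z(z\bar g)\ge\Phi(m)\,\big(1-\langle d,h\rangle/\Theta\big).$$
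If $\Phi(m)\le\Theta$, then $z\bar g=m/\Theta$, and the claim follows from (11) and $z\le h/\Theta$. Otherwise the right side is negative, because $h\ge m$.

Since $E[\langle d,h\rangle\mid m]\le\Phi(m)+3K$, taking expectations gives
$$\Theta\,E\,\Phi_z(z\bar g)\ge\frac{W_0}3-\frac{23W_0^2}\Theta\ge\frac{W_0}6.\tag{13}$$

*Step 2: The data reveal little of it.* Fix a pair and condition on its level $h$. Put $\alpha=2^{-h}\le1/2$. Let $\Lambda$ be the likelihood ratio of its $n$ samples under $g=1$ against $g=0$, and let $E_0$ denote expectation under $g=0$.

Using $\cosh a-1\le a^2$ for $|a|\le1$,
$$E_0\Lambda^k=\Big(1-z+z\,\frac{(1+2\eta)^k+(1-2\eta)^k}2\Big)^n\le e^{4k^2\eta^2nz}\le e^{h/4}\le2^h.$$
The posterior is $\rho=\alpha\Lambda/(1-\alpha+\alpha\Lambda)$. The marginal law of the samples has density $1-\alpha+\alpha\Lambda\ge1/2$ with respect to their law under $g=0$. Therefore
$$E[\rho^k\mid h]=E_0\frac{(\alpha\Lambda)^k}{(1-\alpha+\alpha\Lambda)^{k-1}}\le(2\alpha)^k\,2^h.$$
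For $t\ge3$, Markov's inequality and $2h/3\le2^{h/2}$ give
$$\Pr(h\rho>t\mid h)\le\mathbf 1\{h>t\}\,(2h/3)^k\,2^{-(k-1)h}\le2^{-100t}\le e^{-69t}.$$
So $(h\rho-3)_+$ is stochastically at most an exponential of mean $1/69$.

These variables are independent across the first twins of the couples, and likewise across the second twins. Subadditivity of $\Phi$ now gives
$$\Theta\,E\,\Phi(z\rho)\le E\,\Phi(h\rho)\le3K+\frac{2W_0}{69}.\tag{14}$$

*Step 3: The algorithm misses the gain.* Let $\mathcal F$ be generated by the levels, the data and the algorithm's randomness. Given $\mathcal F$, the policy $\hat\pi$ is fixed and the $g_x$ are independent with means $\rho_x$.

In each couple, call the twin to which $\hat\pi$ gives less probability *minor*, and the other *major*, with ties broken by a fixed rule. Let $y$ equal $z\,g_{\mathrm{minor}}$ on both twins, so that $y\ge z\bar g$.

Choose a start state $s^*$ attaining $\Phi_z(y)$, as a function of $\mathcal F$ and the minor entries of $g$. Twins have the same transitions, so a policy using only minor twins attains this value. By (10),
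$$V^*(s^*)\ge\tfrac12+\eta\,\Phi_z(y).$$

Let $\hat d=d^{\hat\pi,z}_{s^*}$, so that $V^{\hat\pi}(s^*)=\frac12+\eta\langle\hat d,zg\rangle$. We split this inner product in two.

- A minor twin carries at most half of the occupancy of its couple. The minor twins therefore contribute at most $\frac12\langle\hat d,y\rangle\le\frac12\Phi_z(y)$.
- The vector $\hat d$ is determined by $\mathcal F$ and the minor entries of $g$. Given these, the contribution of the major twins has mean at most $\langle\hat d,z\rho\rangle\le\Phi(z\rho)$.

Combining these bounds with (13), (14) and $K\le W_0/100$,
$$E\,\mathcal L(\hat\pi)\ge\eta\Big(\tfrac12E\,\Phi_z(z\bar g)-E\,\Phi(z\rho)\Big)\ge\frac\eta{140}\Big(\frac1{12}-\frac3{100}-\frac2{69}\Big)\ge\frac\eta{7000}.$$
By (10), the loss always lies in $[0,\eta]$. The lemma follows. ∎

**Proof of Theorem 2.** It suffices to obtain separately, with probability greater than $\delta$, a universal constant times each of
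$$\min\{1,\Phi(\zeta)\},\qquad\min\{1,\sqrt{R\log(1/\delta)/n}\},\qquad\min\{1,\sqrt{W/n}\}.$$
Indeed, the largest of these is at least one third of the minimum in (6).

Lemma 4(i) and (iii) give the first two. If $W_0<100K$, then $W<200K$, and Lemma 4(ii) gives the third. Otherwise Lemma 5 gives it, since $\Theta\ge W$ and $1/14000>\delta$. ∎
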